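# List decoding boxes of unknown orientation, and agnostic learning of their mixtures in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

A *box* is the image of the cube $[-1,1]^d$ under an invertible affine map. We give an algorithm that takes samples from an arbitrary density $F$ and, in time $d^{\mathrm{poly}(1/\alpha)}$, returns at most $4/\alpha$ boxes. Let $B$ be any box whose uniform distribution shares probability mass at least $\alpha$ with $F$. With high probability, some returned box contains an $\alpha^2/16$ fraction of $B$ and has at most $\exp(\mathrm{poly}(1/\alpha))$ times its volume. Thus independent component analysis with uniform sources can be list decoded, with a total variation guarantee that does not depend on the dimension.

We also learn mixtures of $k$ boxes agnostically. In time $d^{\mathrm{poly}(k/\epsilon)}$ we compute a density whose Hellinger distance from $F$ is at most six times that of the best mixture, plus $\epsilon$. This density need not itself be a mixture of $k$ boxes. Neither result assumes separation, bounded density or bounded aspect ratio. The running times are polynomial when $\alpha$, respectively $k$ and $\epsilon$, are fixed.

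## 1 Introduction

A uniform distribution is determined by the boundary of its support. In high dimension this boundary must be located very precisely, because almost every sample lies close to some part of it. The task is harder still when the distribution accounts for only a small part of the data, and the other samples may fall on either side of every face.

Chang [4], extending work of Chang and Kannan [5], showed how to learn a mixture of $k$ uniform distributions over axis-aligned rectangles in $\mathbb R^d$ by repeatedly narrowing down the positions of their faces. His algorithm takes the directions of the faces as known, requires the data to follow the model exactly, and uses samples and memory exponential in $d$. One reason he gives for studying these mixtures is that they approximate other distributions. That use calls for an algorithm that works when the model is only approximately right, and when nobody has supplied the right axes.

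In this paper we study **boxes of unknown orientation and shape inside an arbitrary distribution**. Learning one such box from clean samples is the standard model of independent component analysis (ICA), solved by Frieze, Jerrum and Kannan [13]. Jia, Kothari and Vempala [15] showed how to tolerate a small constant fraction of corrupted samples. We allow the box to account for any constant fraction of the data, however small. Several boxes may then qualify, so the answer must be a list.

### 1.1 Our results

Write $u_B$ for the uniform density on $B$. Call $B$ **$\alpha$-heavy** for $F$ if $\int\min(F,u_B)\ge\alpha$. A mixture component of weight $\alpha$ is $\alpha$-heavy, whatever the other components are. The definition also permits most of $B$ to be missing from $F$.

**Theorem 1.** *Given samples from any density $F$ on $\mathbb R^d$, algorithm **ListBoxes** returns at most $4/\alpha$ boxes in time $d^{\mathrm{poly}(1/\alpha)}\,\mathrm{polylog}(1/\delta)$. For each $\alpha$-heavy box $B$, with probability at least $1-\delta$, some returned box $B'$ satisfies*
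$$\mathrm{vol}(B\cap B')\ge\frac{\alpha^2}{16}\,\mathrm{vol}(B),\qquad \mathrm{vol}(B')\le e^{\mathrm{poly}(1/\alpha)}\,\mathrm{vol}(B).$$
*In particular, the total variation distance between $u_B$ and $u_{B'}$ is at most $1-e^{-\mathrm{poly}(1/\alpha)}$.*

Let $H(F,G)=\|\sqrt F-\sqrt G\|_2$. Let $\mathrm{opt}$ be the infimum of $H(F,F^*)$ over mixtures $F^*$ of $k$ uniform distributions on boxes.

**Theorem 2.** *Given samples from any density $F$ on $\mathbb R^d$, algorithm **LearnMixture** runs in time $d^{\mathrm{poly}(k/\epsilon)}\,\mathrm{polylog}(1/\delta)$. It returns a density $G$, which can be evaluated within the same time bound, such that with probability at least $1-\delta$,*
$$H(F,G)\le 6\,\mathrm{opt}+\epsilon .$$

Recall that $H^2\le\|F-G\|_1\le2H$. So if $F$ is within $L^1$ distance $\beta$ of a mixture, the $L^1$ error is at most $12\sqrt\beta+2\epsilon$.

#### 1.1.1 Discussion of results

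The list size is optimal up to a constant factor: mix $\lfloor1/\alpha\rfloor$ boxes of vastly different volumes. Close recovery of $B$ cannot be expected, since when $F$ is uniform on a cube, every sub-box with an $\alpha$ fraction of its volume is heavy. We do not know whether the volume ratio can be made polynomial in $1/\alpha$. We also do not know whether $\epsilon$ can be removed from the exponent in Theorem 2.

Both algorithms can run in one pass over a sufficiently long stream of samples in arbitrary order, by storing a random subsample. For fixed $k$ and $\epsilon$, the number of stored points is polynomial in $d$. We make no attempt to match the small dependence of the memory on $1/\epsilon$ in [4].

### 1.2 Overview of methods

Estimating moments is not enough. As observed in [15], shifting each coordinate of the cube by $d^{-1/2}$ moves its mean by only $1$, yet the shifted cube is nearly disjoint from the original. We must bound the **sum** of the errors in the faces, whereas moments bound the sum of their squares.

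Subroutine **FindFrame** bounds this sum by $\mathrm{poly}(1/\alpha)$. It first uses moments to find most faces roughly, and then halves the total error in each of $O(\log d)$ rounds. A round estimates the scale of the error of each face and examines a layer of the corresponding width around it.

Each layer contains few samples, but one sample lies in many layers. By adding up its contributions, we turn **each individual sample** into a quadratic function of the proposed correction. For a sample from the box, this function is close to the squared error that the correction would leave at that point.

The engine of the algorithm, **Select**, looks for a correction that makes many of these quadratic functions small. We show that a wrong correction cannot do so on a noticeable part of the box, and that a semidefinite relaxation can certify this.

#### 1.2.1 Comparison to the algorithm in [4]

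The plan of zooming in on boundaries comes from [4]. There, a face is described by one number, and each coordinate is treated separately. Here a face has $d$ parameters, and the data may offer several plausible positions for each face. Separate choices need not belong to the same box, so all faces must be corrected together.

### 1.3 Related work

Besides [13, 15], work on learning one box includes that of Nguyen and Regev [20] and the robust ICA algorithm of Kothari and Steurer [18]. These results do not allow a majority of outliers. Diakonikolas, Li and Schmidt [12] learn axis-aligned histograms agnostically, with exponential dependence on $d$.

Charikar, Steinhardt and Valiant [6] gave list-decoding algorithms for means. The closest analogue of Theorem 1 is the algorithm of Ivkov and Kothari [14] for Gaussians, where two moments do determine the distribution. **Select** follows the approach to list-decodable regression of Karmalkar, Klivans and Kothari [16] and Raghavendra and Yau [21], including its choice of objective. That approach needs certificates of anti-concentration. Bakshi et al. [1] gave quasi-polynomial time certificates for linear forms on the cube. We need constant degree and vector-valued forms, and prove this version in Section 4. Statistical query lower bounds for Gaussian regression [11] suggest, but do not prove, that our exponent must grow with $1/\alpha$.

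Our filters adapt those of [8, 9, 10], and the random tensor contraction is taken from [19]. Theorem 2 uses the positive semidefinite density fitting that Chen and Kalavasis [7] apply to Gaussian mixtures. Its analysis uses noise stability as in [17], and bounded likelihood comparisons in the manner of Baraud and Birgé [2].

### 1.4 Problem Setup

Assume $d\ge2$ and $\alpha,\epsilon,\delta\le1/2$. The notation $\lesssim$ hides absolute constants. We count arithmetic operations on reals, and treat eigenvectors and optima of explicit convex programs as exact. We do not analyze bit complexity.

In the analysis we fix an $\alpha$-heavy box $B$ and a function $0\le\nu\le\min(F,u_B)$ with $\int\nu=\alpha$. Let $S$ be an affine map taking $B$ onto $[-1,1]^d$. We are free to permute its coordinates and change their signs. Unless stated otherwise, $\mathbb E$, $\Pr$ and norms of random variables refer to $u_B$, under which the $S_j$ are independent and uniform. The operator $\mathbb E_j$ averages over $S_j$ alone.

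For a vector $y$ put $\bar y=(1,y)$. Every affine function has the form $\ell=\langle e,\bar S\rangle$, and we write $\|\ell\|_*=|e|$.

A **batch** is a fresh sample $x_1,\dots,x_n$ from $F$, with $n=d^{\mathrm{poly}(1/\alpha)}$. For the analysis, mark $x_i$ as an **inlier** with probability $\nu(x_i)/F(x_i)$, and let $\mathcal I$ be the set of marked indices. Then $\frac1n\sum_{\mathcal I}f(x_i)$ has mean $\int f\nu$, which is at most $\mathbb Ef$ if $f\ge0$.

For each batch we need these averages only for $d^{\mathrm{poly}(1/\alpha)}$ functions that are fixed in advance and bounded on $B$ by $d^{\mathrm{poly}(1/\alpha)}$. They are the monomials in $S$ of degree $\mathrm{poly}(1/\alpha)$, and the features of Section 3.3 with their pairwise products. By Hoeffding's inequality, with probability $0.9$ we have $|\mathcal I|\ge0.9\alpha n$ and all these averages are accurate to within any prescribed $d^{-\mathrm{poly}(1/\alpha)}$. We call such a batch **typical**, and absorb these negligible errors into constants.

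To **guess** means to choose uniformly at random. The analysis assumes that all guesses are right, and accounts for the probability of this. A run that breaks down or exceeds its time bound returns an arbitrary answer.

## 2 Main algorithms: ListBoxes and LearnMixture

### 2.1 Preliminaries

#### 2.1.1 Two standard facts

**Fact 1 (VC bound [22]).** For a family of sets of VC dimension $v$, a sample of size $O((v\log(1/\epsilon)+\log(1/\delta))/\epsilon^2)$ estimates all their probabilities within $\epsilon$, with probability at least $1-\delta$.

**Fact 2.** For a nonzero affine function $\ell$ we have $\|\ell\|_2\asymp\|\ell\|_*$, and
$$\Pr[|\ell|>t\|\ell\|_*]\lesssim e^{-t^2/4},\qquad \Pr[|\ell|\le t\|\ell\|_*]\lesssim t .$$
For smooth $f$, we have $\mathrm{Var}\,f(S)\le\mathbb E|\nabla f(S)|^2$.

The last three statements are the inequalities of Hoeffding, Carbery–Wright [3] and Poincaré.

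We will also use the following observation. Let $U$ be uniform on $[-1,1]$, and let $\zeta=\zeta_0+\zeta_1U$ with $(\zeta_0,\zeta_1)$ independent of $U$. For $s\ge0$,
$$\Pr[|U+\zeta|>1+s]\le\mathbb E(|\zeta_0|+|\zeta_1|-s)_+\lesssim\min\big(\|\zeta\|_2,\ \|\zeta\|_2^2/s\big).\tag{1}$$

#### 2.1.2 Frames

**Definition 1.** Let $Y$ be an invertible affine map of $\mathbb R^d$. Write $\bar Y=A_Y\bar S$ and $\delta_j=\|Y_j-S_j\|_*$. For $R\ge2$, we call $Y$ an **$R$-frame** for $B$ if $\sum_j\delta_j\le R$ and $\|A_Y^{-1}\|\le R$.

For an $R$-frame, $\|A_Y\|\le1+R$. Since $A_Y^{-1}-I=-(A_Y-I)A_Y^{-1}$, we can write
$$S_j=Y_j-\langle m_j,\bar Y\rangle,\qquad |m_j|\le R\delta_j.\tag{2}$$

The next theorem is proved in Section 3.

**Theorem 3.** *There is $R=\mathrm{poly}(1/\alpha)$ such that **FindFrame**$(\alpha)$ runs in time $d^{\mathrm{poly}(1/\alpha)}$ and, for each $\alpha$-heavy box $B$, returns an $R$-frame for $B$ with probability at least $d^{-\mathrm{poly}(1/\alpha)}$.*

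A frame does not determine the box, but it confines $\sqrt{u_B}$ to the vicinity of a small linear space. The proof of the following property is in Appendix A.

**Property 1.** *Given $Y$, $R$ and $\eta$, one can list $d^{\mathrm{poly}(R/\eta)}$ explicit orthonormal functions in $L^2(\mathbb R^d)$ with the following property. If $Y$ is an $R$-frame for $B$, then $\sqrt{u_B}$ is within $\eta$ of a unit vector in their span.*

### 2.2 The Algorithms

Both algorithms begin by running **FindFrame** $d^{\mathrm{poly}(1/\alpha)}\log(1/\delta)$ times. This gives a list $\mathcal Y$ that, except with probability $\delta/2$, contains a frame for each of any $1/\alpha$ prescribed heavy boxes.

**Algorithm ListBoxes.** Let $t$ be a sufficiently large multiple of $R/\alpha$.

1. For $Y\in\mathcal Y$, let $p_j$ be the probability under $F$ that $|Y_j|>1$ and that at most $t$ coordinates of $Y$ lie outside $[-1,1]$. Compute estimates $\hat p_j\in[p_j,p_j+1/d]$, and form the box
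$$B_Y=\{x:|Y_j(x)|\le1+t^2\hat p_j\text{ for all }j\}.$$
2. Draw a fresh sample, and examine the boxes $B_Y$ in order of increasing volume. Keep a box if at least an $\alpha/4$ fraction of the sample lies in it and in no box kept earlier.

**Proof of Theorem 1.** Clearly at most $4/\alpha$ boxes are kept. Let $Y$ be an $R$-frame for $B$. Since $\sum_jp_j\le t$, Hadamard's inequality and (2) give
$$\frac{\mathrm{vol}(B_Y)}{\mathrm{vol}(B)}=|\det A_Y^{-1}|\prod_j(1+t^2\hat p_j)\le\exp\big(R^2+t^2(t+1)\big).$$

By (1), the expected number of coordinates of $Y$ outside $[-1,1]$ is $O(R)$. The points with more than $t$ such coordinates therefore have $\nu$-mass $O(R/t)$. Among the other points, those violating the $j$th constraint of $B_Y$ have $\nu$-mass at most $p_j$, because $\nu\le F$. By (1), their mass is also $O(\delta_j^2/(t^2p_j))$. The geometric mean of these bounds is $O(\delta_j/t)$. Summing over $j$, we get $\int_{B_Y}\nu\ge3\alpha/4$.

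Take the sample in Step 2 large enough to estimate, within $\alpha/4$, the mass of every listed box with at most $4/\alpha$ other listed boxes removed. Hoeffding's inequality and a union bound suffice for this, and for Step 1.

If $B_Y$ is kept, we are done. Otherwise, the part of $B_Y$ outside the earlier kept boxes has $F$-mass at most $\alpha/2$, so those boxes cover $\nu$-mass at least $\alpha/4$. One of them has $\nu$-mass, and hence $u_B$-mass, at least $\alpha^2/16$. Its volume is at most that of $B_Y$. $\square$

**Algorithm LearnMixture.** Set $\eta=\epsilon/18$ and $\alpha=\eta^4/(8k)$.

1. For $Y\in\mathcal Y$, let $\phi_Y$ be the vector of functions from Property 1. Let $\mathcal G$ be the convex set of densities
$$\sum_{Y\in\mathcal Y}\phi_Y(x)^T\Gamma_Y\phi_Y(x),\qquad \Gamma_Y\succeq0,\quad\sum_Y\mathrm{tr}\,\Gamma_Y=1.$$
2. Draw a fresh sample, and ignore the points at which every $\phi_Y$ vanishes. Return the member $G$ of $\mathcal G$ with the largest log-likelihood. This is a convex program.

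**Proof of Theorem 2.** Choose a mixture $F^*$ with $H(F,F^*)\le\mathrm{opt}+\eta$. Write $F^*=F_1+F_2$, where $F_1$ collects the components on $\alpha$-heavy boxes. Then $\int\min(F,F_2)\le k\alpha$, and Cauchy–Schwarz gives $\int\sqrt{FF_2}\le\sqrt{2k\alpha}=\eta^2/2$. If $F_1=0$, then $\mathrm{opt}\ge1$ and there is nothing to prove.

Otherwise let $F'=F_1/\int F_1$. We have $\int\sqrt{FF'}\ge\int\sqrt{FF^*}-\eta^2/2$, so $H(F,F')\le\mathrm{opt}+2\eta$. Replace each component of $F'$ by the square of the unit vector from Property 1. By joint convexity of $H^2$, this gives $G^*\in\mathcal G$ with
$$h:=H(F,G^*)\le\mathrm{opt}+3\eta.$$

Put $\psi=(G^*-G)/(G^*+G)$, with $0/0=0$. Optimality of $G$ gives $\sum_i(G^*(x_i)/G(x_i)-1)\le0$, summed over the points not ignored. Since $(r-1)/(r+1)\le(r-1)/2$ for $r\ge0$, the sample mean of $\psi$ is at most $0$. Now $|\psi|\le1$, and each superlevel set of $\psi$ is a union of at most two halfspaces in the features $\phi_Y\phi_Y^T$. So Fact 1 gives $\int\psi F\le\eta^2$ for a sample of the allowed size.

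Let $D^2=\int(G^*-G)^2/(G^*+G)$. Then $\int\psi G^*=D^2/2$, $\int\psi^2G^*\le D^2$ and $H(G,G^*)\le D$. With $e=\sqrt{G^*}-\sqrt F$,
$$\frac{D^2}2-\eta^2\le\int\psi(G^*-F)=\int\psi\,e\,(2\sqrt{G^*}-e)\le2hD+h^2 .$$
Hence $D\le4.5h+1.5\eta$, and $H(F,G)\le h+D\le5.5\,\mathrm{opt}+18\eta$. $\square$

## 3 An algorithm for learning the location of the faces

**FindFrame** has four stages. It whitens the box, finds most faces roughly, zooms in on them, and completes the result to a frame. Two stages use the subroutine **Select**, whose analysis is deferred to Section 4. From here on, $\bar S_i$ denotes $\bar S(x_i)$.

**Theorem 4.** *For $\Lambda\ge1/\alpha$ and $0<\eta<1$ there is $\gamma=1/\mathrm{poly}(\Lambda/\eta)\le\eta$ with the following property. The input is a typical batch of size $d^{\mathrm{poly}(\Lambda/\eta)}$, a quadratic polynomial $q_i(\theta)$ in $\mathrm{poly}(d)$ variables for each of its points, and a set $\Theta$ that is the unit ball or the unit sphere. Suppose there is an unknown matrix $X(\theta)$, with entries affine in $\theta$, such that:*

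1. *$\|X(\theta)\|_F^2\le\Lambda(1+|\theta|^2)$ for all $\theta$.*
2. *For $i\in\mathcal I$ we have $q_i(\theta)=|X(\theta)\bar S_i|^2+e_i(\theta)$, where $e_i$ is affine, and $\frac1n\sum_{\mathcal I}e_i(\theta)^2\le\gamma^2(1+|\theta|^2)$ for all $\theta$.*
3. *$\|X(\theta^*)\|_F^2\le\gamma$ for some $\theta^*\in\Theta$.*

*Then, in time $d^{\mathrm{poly}(\Lambda/\eta)}$, **Select** returns the mean and covariance of a distribution on $\theta$ with $\mathbb E_\theta|\theta|^2\le1$, with equality if $\Theta$ is the sphere. With probability at least $\alpha/4$, it satisfies $\mathbb E_\theta\|X(\theta)\|_F^2\le\eta$.*

### 3.1 Whitening

We keep weights $\omega_i\in[0,1]$ on a batch, initially all $1$. They are **healthy** if $\sum_{\mathcal I}\omega_i\ge\alpha n/2$. To **downweight** by scores $f_i\ge0$ is to multiply each $\omega_i$ by $1-f_i/\max f$, the maximum being over points of positive weight. This sets at least one more weight to zero. The inliers' share of the removed weight is $\sum_{\mathcal I}\omega_if_i/\sum_i\omega_if_i$.

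**Lemma 5.** *Suppose that from any healthy weights we can compute vectors $\Phi_i$ such that $\frac1n\sum_{\mathcal I}(\Phi_i-\mu)(\Phi_i-\mu)^T\preceq\lambda I$ for some $\mu$. There is a filter that decreases the weights until the weighted covariance of the current $\Phi_i$ is $\preceq O(\lambda\alpha^{-4})I$. The weighted mean is then within $O(\sqrt\lambda\,\alpha^{-3})$ of $\mu$. As long as the weights stay healthy, all calls on one batch together make at most $8/\alpha$ binary guesses and remove at most $\alpha n/4$ inlier weight.*

**Proof.** Let $v$ be a unit direction of excessive variance, and put $z_i=\langle v,\Phi_i-\mu\rangle/\sqrt\lambda$. The algorithm knows these numbers up to a common shift, and $\sum_{\mathcal I}z_i^2\le n$. Let $z_-$ be the least value such that $\{z\le z_-\}$ has weight at least $\alpha n/8$, and define $z_+$ symmetrically. The interval $[z_-,z_+]$ holds inlier weight at least $\alpha n/4$, so it contains a number of absolute value at most $2/\sqrt\alpha$.

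If $z_+-z_->16/\alpha$, then $z_-<-8/\alpha$ or $z_+>8/\alpha$. Guess which, and delete the corresponding closed tail. This happens at most $8/\alpha$ times and removes at most $\alpha^2n/64$ inliers each time.

Otherwise, downweight by $f_i=(z_i-z_-)^2$. Here $\sum_{\mathcal I}f_i\lesssim n/\alpha^2$, while $\sum\omega_if_i$ is at least a large multiple of $n/\alpha^3$. So the inliers' share is at most $\alpha/8$. Each kind of step thus removes at most $\alpha n/8$ inlier weight in total.

At the end, Cauchy–Schwarz puts the weighted mean of the inliers within $O(\sqrt{\lambda/\alpha})$ of $\mu$, and within $O(\sqrt{\lambda\alpha^{-5}})$ of the overall weighted mean. $\square$

**Lemma 6.** *There is $C=\mathrm{poly}(1/\alpha)\ge1/\alpha$ such that, with probability $2^{-\mathrm{poly}(1/\alpha)}$, we find an affine map $Z=b+AS$ with the following properties. Writing $\bar Z=\bar A\bar S$, we have $\|\bar A\|,\|\bar A^{-1}\|\le C$. Also $\|A-\sqrt3\,O\|_F\le C$ for an orthogonal matrix $O$.*

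**Proof.** Given healthy weights, choose $Z$ so that the weighted mean of $\bar Z\bar Z^T$ is $I$. By Facts 1 and 2, we may assume that for every unit vector $e$, at most $\alpha n/4$ inliers have $|\langle e,\bar S_i\rangle|\le c_0\alpha$, where $c_0>0$ is a constant. So the weighted mean of $\bar S\bar S^T$ is $\succeq\Omega(\alpha^3)I$. Hence $Z$ exists and $\|\bar A\|^2\lesssim\alpha^{-3}$.

By the Poincaré inequality, Lemma 5 applies to $\Phi=\bar Z\bar Z^T$ with $\lambda=O(\alpha^{-6})$. Run the filter. Then guess whether the least squared singular value of $\bar A$ exceeds $\gamma$, the number that Theorem 4 gives for $\Lambda=O(\alpha^{-3})$ and an $\eta$ chosen below. If so, stop.

If not, apply **Select** on the sphere, with $q_i(\theta)=\langle\theta,\bar Z(x_i)\rangle^2$ and $X(\theta)=\theta^T\bar A$. Put $\Omega=\mathbb E_\theta\theta\theta^T$. Delete all points with $\bar Z^T\Omega\bar Z\ge1/2$, and return to the filter. By Markov's inequality this deletes at most $4\eta n$ inliers.

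The score $\bar Z^T\Omega\bar Z$ has weighted mean $1$, and weighted variance $O(\alpha^{-10})$ because $\|\Omega\|_F\le1$. By the Paley–Zygmund inequality, we delete total weight $\gtrsim\alpha^{11}n$. So there are $O(\alpha^{-11})$ deletions. Taking $\eta$ to be a small multiple of $\alpha^{12}$ limits their cost to $\alpha n/8$ inliers, and the weights remain healthy.

When we stop, $\|\bar A^{-1}\|^2\le1/\gamma$. Lemma 5 gives $\|\mathbb E\bar Z\bar Z^T-I\|_F\le\mathrm{poly}(1/\alpha)$, and hence $\|AA^T/3-I\|_F\le\mathrm{poly}(1/\alpha)$. Let $O$ be the orthogonal factor in the polar decomposition of $A$. $\square$

### 3.2 Rough faces

Fix $Z$ and $C$. Let $w_j^*$ be the row of $\bar A^{-1}$ for which $S_j=\langle w_j^*,\bar Z\rangle$. Let $a_j$ be the column of $\bar A$ that multiplies $S_j$.

**Lemma 7.** *Let $c=1/\mathrm{poly}(C)$. In time $d^{\mathrm{poly}(C)}$ and with probability $d^{-\mathrm{poly}(C)}$, we find vectors $w_j^0,\hat a_j$ with $|w_j^0-w_j^*|\le c$ and $|\hat a_j-a_j|\le c$, for all $j$ in a set $\mathcal J$ that omits at most $\mathrm{poly}(C)$ indices.*

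**Proof.** Define the Hermite tensors by $e^{\langle u,z\rangle-|u|^2/2}=\sum_r\langle\mathrm{He}_r(z),u^{\otimes r}\rangle/r!$. We have
$$\mathbb Ee^{\langle u,Z\rangle-|u|^2/2}=\exp\Big(\langle b,u\rangle+\tfrac12u^T(AA^T/3-I)u-\tfrac1{180}\sum_j(A^Tu)_j^4+O(|u|^6)\Big).$$
Thus $\|\mathbb E\,\mathrm{He}_r(Z)\|_F\le\mathrm{poly}(C)$ for $r\le3$.

Let $o_j$ be the columns of $O$. Replacing $A$ by $\sqrt3\,O$ in one tensor factor at a time shows that $\mathbb E\,\mathrm{He}_4(Z)$ is within $\mathrm{poly}(C)$ of $-\frac65\sum_jo_j^{\otimes4}$ in Frobenius norm. For a symmetric tensor $M$, the gradient of $\langle M,\mathrm{He}_r\rangle$ is $r$ times the contraction of $M$ with $\mathrm{He}_{r-1}$. So the Poincaré inequality and induction on $r$ bound the covariance of $\mathrm{He}_4(Z)$ by $\mathrm{poly}(C)I$. Lemma 5, on a new batch, now gives a symmetric tensor
$$T=\sum_jo_j^{\otimes4}+N,\qquad\|N\|_F\le C_1=\mathrm{poly}(C),\quad C_1\ge1.$$
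Write $T(v)=\langle T,v^{\otimes4}\rangle$, and likewise for $N$. Put $\eta=(c/100C_1)^2$ and $\eta'=\eta/(100C_1)$. Call $j$ *good* if $\|N(o_j,\cdot,\cdot,\cdot)\|_F\le\eta'$. At most $(C_1/\eta')^2$ indices are not good.

*Candidates.* Contract $T$ with a standard Gaussian matrix $M$, and take a top eigenvector $v$. The numbers $g_l=o_l^TMo_l$ are independent standard Gaussians. For good $j$, the contraction is the sum of $g_jo_jo_j^T$, a matrix of norm at most $\eta'|g_j|$, and a matrix independent of $g_j$. The last has norm $O(C_1\sqrt{\log d})$ with probability $1/2$. With probability $d^{-\mathrm{poly}(C)}$, the number $g_j$ exceeds this bound by a factor $1/\eta'$. Then $v$ is within $8\eta'$ of $\pm o_j$, and $T(v)\ge1-\eta$. Repeat often enough that, with probability $1/2$, every good $j$ has such a candidate.

*Selection.* Among the candidates with $T(v)\ge1-\eta$, choose a maximal family whose pairwise inner products are at most $\rho=1/(5C_1)$ in absolute value. Consider a chosen $v$, at distance $e$ from the nearest $\pm o_j$. Since $\sum_l\langle v,o_l\rangle^4\le1-e^2/2$, we have $N(v)\ge e^2/2-\eta$.

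- If $e^2\ge1/(4C_1)$, then $N(v)\ge1/(10C_1)$. For $m$ such vectors, pairing $N$ with $\sum v^{\otimes4}$ gives $m/(10C_1)\le C_1(\sqrt m+m\rho^2)$. So $m\lesssim C_1^4$.
- For each $j$, at most one chosen vector has $e^2<1/(4C_1)$. If $j$ is good, expanding around $\pm o_j$ gives $N(v)\le C_1e^4+15\eta'$, and hence $e\le8\sqrt\eta$. We then say that $v$ *matches* $j$.

Thus only $\mathrm{poly}(C)$ chosen vectors match nothing. If a good $j$ is unmatched, maximality gives a chosen $v$ with $|\langle v,o_j\rangle|>\rho/2>8\sqrt\eta$. This $v$ matches nothing, and it can play this role for at most $4/\rho^2$ indices. So only $\mathrm{poly}(C)$ indices are unmatched.

By Lemma 6, both $\sum_j|a_j-(0,\sqrt3o_j)|^2$ and $\sum_j|w_j^*-(0,o_j/\sqrt3)|^2$ are at most $\mathrm{poly}(C)$. Guess and discard the $\mathrm{poly}(C)$ vectors that match nothing, or that match an index for which one of these distances exceeds $c/2$. For each remaining $v$, return $w_j^0=(0,v/\sqrt3)$ and $\hat a_j=(0,\sqrt3v)$. The order and signs are absorbed into the choice of $S$. $\square$

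### 3.3 Zooming in

We maintain vectors $w_j$, for $j\in\mathcal J$, and a number $\Delta$ such that
$$|w_j-w_j^0|\le c,\qquad\sum_{j\in\mathcal J}|w_j-w_j^*|\le\Delta.\tag{3}$$
Put $Y_j=\langle w_j,\bar Z\rangle$, $\xi_j=Y_j-S_j$ and $\delta_j=\|\xi_j\|_*$. Then $\delta_j$ is within a factor $C$ of $|w_j-w_j^*|$, and $\delta_j\le2Cc$. We take $c$ to be a sufficiently small inverse polynomial in $C$.

For $\sigma=\pm1$ define
$$t_{j\sigma}=\sigma Y_j-1,\qquad \xi_{j\sigma}=\sigma\,\xi_j|_{S_j=\sigma}.$$
Thus $t_{j\sigma}$ is the height above an estimated face, and $\xi_{j\sigma}$ is the height of the true face. Given all coordinates other than $S_j$,
$$t_{j\sigma}\text{ is uniform on }[-2-\xi_{j,-\sigma},\ \xi_{j\sigma}],\text{ with density }\tfrac12+O(\delta_j).\tag{4}$$
For every affine $\ell$ we also have
$$\sum_\sigma\big\|\ell|_{S_j=\sigma}\big\|_*^2=2\|\ell\|_*^2.\tag{5}$$

Fluctuations near different faces are only weakly correlated. The next property is proved in Appendix B.

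**Property 2.** *For $j$ in a subset of $\mathcal J$, let $g_j=\ell_j\mathbf 1[Y_j\in L_j]$, where $\ell_j$ is affine and $L_j$ is an interval of length at most $2s_j\le2$. Put $M^2=\sum s_j\|\ell_j\|_*^2$. Then*
$$\Big\|\sum_j(g_j-\mathbb E_jg_j)\Big\|_2^2\lesssim M^2+\min\Big\{M\sum_j(s_j+\delta_j)\|\ell_j\|_*,\ \ M^2\sum_js_j\Big\}.$$

The first task in a round is to estimate how wrong each face is.

**Lemma 8.** *Let $\tau=1/\mathrm{poly}(C)$, and assume (3) with $\Delta$ at least a sufficiently large polynomial in $C/\tau$. With probability $2^{-\mathrm{poly}(C)}$ we find numbers $\hat\delta_j\ge1/d$ such that*
$$\sum_j\hat\delta_j\lesssim C\Delta/\alpha^3,\qquad\sum_{j:\ \hat\delta_j<\delta_j}\delta_j\le\tau\Delta.$$

**Proof.** Put $D=C\Delta\ge\sum\delta_j$. Let $r$ range over the powers of two between a small multiple of $\alpha/d$ and $1/4$. Consider the disjoint layers
$$L^+_{\sigma r}=\{y:r<\sigma y-1\le2r\},\qquad L^-_{\sigma r}=\{y:-2r\le\sigma y-1<-r\}.$$
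Define a feature vector and its inlier integral by
$$\Phi_{jL}=\frac{\mathbf 1[Y_j\in L]-\Pr[S_j\in L]}{\sqrt{|L|}},\qquad m=\int\Phi\,\nu .$$
Let $m_j$ be the block of $m$ with first index $j$. We will estimate $m$, and then show that $|m_j|^2$ reveals $\delta_j$.

*Second moments.* Write $\Phi=\Phi'+\Phi''$, where $\Phi''_{jL}=(\mathbf 1[Y_j\in L]-\mathbf 1[S_j\in L])/\sqrt{|L|}$. The blocks of $\Phi'$ are independent and centered, so $\mathbb E\Phi'\Phi'^T\preceq I$. The diagonal blocks of $\mathbb E\Phi''\Phi''^T$ have norm $O(1)$, because the layers are disjoint and $Y_j,S_j$ have bounded densities.

For $j\ne l$, condition on all coordinates except $S_j,S_l$. One of $S_j,Y_j$ and one of $S_l,Y_l$ then have bounded joint density. If $\Phi''_{jL}\neq0$, then $S_j$ or $Y_j$ lies in $L$. Moreover, $S_j$ is within $\max_{S_j,S_l}|\xi_j|$ of an endpoint of $L$. Therefore
$$|\mathbb E\Phi''_{jL}\Phi''_{lL'}|\lesssim\kappa_{jL}\kappa_{lL'},\qquad \kappa_{jL}=\frac{\min(|L|,\delta_j)}{\sqrt{|L|}} .$$
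Since $\sum_L\kappa_{jL}^2\lesssim\delta_j$, the off-diagonal blocks together have Frobenius norm $O(D)$. Hence every orthogonal projection $\Pi$ of rank $q\le D^2$ satisfies
$$\mathbb E|\Pi\Phi|^2\lesssim\sqrt q\,D.\tag{6}$$
In particular $|m|^2\lesssim D$.

*Estimating $m$.* Let $\beta$ be a small multiple of $\tau\alpha^3/C$, and let $q=\lceil\beta^{-4}\rceil$. On a new batch, let $\Pi$ project onto the top $q$ eigenvectors of $\frac1n\sum\omega_i\Phi_i\Phi_i^T$. While the sum of their eigenvalues exceeds a large multiple of $\sqrt qD/\beta$, downweight by $|\Pi\Phi_i|^2$ and recompute $\Pi$. By (6), the inliers lose weight at most $\beta n$.

At the end, every eigenvalue outside the top $q$ is $O(D/(\beta\sqrt q))=O(\beta D)$. Apply Cauchy–Schwarz separately to the surviving and the removed inlier weight, using (6) with rank one for the latter. This gives $|m-\Pi m|^2\lesssim\beta D$. Now guess $\Pi m$ from a net of size $(1/\beta)^{O(q)}$. We obtain $\hat m$ with $|\hat m-m|^2\lesssim\beta D$.

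*Few errors are hidden.* Let $J$ be the set of $j$ with $\delta_j\ge1/d$ and $|m_j|^2<c_1\alpha^3\delta_j$, for a small constant $c_1$. We claim that $\sum_J\delta_j\lesssim\alpha^{-7}$.

For $j\in J$, use (5) to choose $\sigma$ with $\|\xi_{j\sigma}\|_*\ge\delta_j$. By Fact 2, there is a power of two $r_j\asymp\alpha\delta_j$ such that, except with probability $\alpha/5$, both $|\xi_{j\sigma}|>2r_j$ and $|\xi_{j,-\sigma}|\le1$. Put
$$g_j=\mathbf 1[Y_j\in L^+_{\sigma r_j}]-\mathbf 1[Y_j\in L^-_{\sigma r_j}]+r_j/2 .$$
When those two inequalities hold, the interval in (4) covers both layers or neither, so $\mathbb E_jg_j=r_j/2$. In all cases $\mathbb E_jg_j\ge-r_j/2$. Thus $\int(\mathbb E_jg_j)\nu\ge0.3\alpha r_j$. On the other hand, $\int g_j\nu\le\sqrt{2r_j}\,|m_j|\le0.1\alpha r_j$.

With $\rho=\sum_Jr_j$, Property 2 now gives
$$(0.2\alpha\rho)^2\le\Big\|\sum_J(g_j-\mathbb E_jg_j)\Big\|_2^2\lesssim\rho+\rho^{3/2}/\alpha.$$
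So $\rho\lesssim\alpha^{-6}$, which proves the claim.

Set $\hat\delta_j=1/d+4|\hat m_j|^2/(c_1\alpha^3)$. The first conclusion follows from $|\hat m|^2\lesssim D$. If $\hat\delta_j<\delta_j$, then either $j\in J$ or $|\hat m_j-m_j|^2\ge c_1\alpha^3\delta_j/4$. These indices have total error $O(\alpha^{-7}+\beta D/\alpha^3)\le\tau\Delta$. $\square$

It is important that the first bound in Lemma 8 does not depend on $\tau$.

**Lemma 9.** *There are $c=1/\mathrm{poly}(C)$ and $\Delta_0=\mathrm{poly}(C)$ with the following property. If (3) holds with $\Delta\ge\Delta_0$, then in time $d^{\mathrm{poly}(C)}$ and with probability $2^{-\mathrm{poly}(C)}$ we find vectors satisfying (3) with $\Delta/2$.*

**Proof.** The parameters $K\ge C$ and $\tau$ are chosen at the end. Apply Lemma 8 and put $s_j=\min(1/2,K\hat\delta_j)$. Let $W\asymp KC\Delta/\alpha^3$ be an upper bound on both $\sum s_j$ and $K\Delta$.

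Call $j$ **lost** if $s_j<K\delta_j$, and **retained** otherwise. When $c\le1/(4KC)$, a lost index has $\hat\delta_j<\delta_j$. Hence
$$\sum_{\text{lost}}\delta_j\le\tau\Delta,\qquad\sum_{\text{lost}}s_j\le\tau W.\tag{7}$$

*The quadratic function.* We parametrize the correction to $w_j$ as $V_j=\sqrt{s_jW}\,\theta_j$, with $\theta=(\theta_j)$ in the unit ball. Its effect on the face $(j,\sigma)$ is $v^\circ_{j\sigma}=\sigma\langle V_j,\bar Z\rangle|_{S_j=\sigma}$. The algorithm can compute the approximation
$$v_{j\sigma}=\sigma\langle V_j,\ \bar Z+(\sigma-Y_j)\hat a_j\rangle .$$
Since $\bar Z|_{S_j=\sigma}=\bar Z+(\sigma-S_j)a_j$, we have
$$\|v_{j\sigma}-v^\circ_{j\sigma}\|_*\lesssim C^2c\,|V_j|,\qquad\|v_{j\sigma}\|_*\lesssim C|V_j|.\tag{8}$$
To each point of a new batch, assign
$$q(\theta)=\frac1W\sum_{j,\sigma}\frac{4(t_{j\sigma}-v_{j\sigma})\,\mathbf 1[|t_{j\sigma}|\le s_j]+(s_j+v_{j\sigma})^2}{s_j}.$$
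The reason for this formula is the identity
$$\frac12\int_{-s}^{\xi}4(t-v)\,dt+(s+v)^2=(\xi-v)^2.\tag{9}$$

Let $\xi'_{j\sigma}=\xi_{j\sigma}$ for retained $j$, and $\xi'_{j\sigma}=0$ for lost $j$. Define $X(\theta)$ by
$$X(\theta)\bar S=\Big(\frac{\xi'_{j\sigma}-v_{j\sigma}}{\sqrt{s_jW}}\Big)_{j,\sigma}.$$
We check the three conditions of Theorem 4. The first holds with $\Lambda=O(C^2)$.

For the third, let $\theta^*$ correspond to $V_j^*=w_j-w_j^*$ for retained $j$, and to $V_j^*=0$ for lost $j$. Then $|\theta^*|\le C/K\le1$. At $\theta^*$ we have $v^\circ_{j\sigma}=\xi'_{j\sigma}$, so (8) gives $\|X(\theta^*)\|_F\lesssim C^2c$.

*The error term.* Dropping subscripts, put $g=4(t-v)\mathbf 1[|t|\le s]/s$. Then
$$e(\theta):=q(\theta)-|X(\theta)\bar S|^2=\frac1W\sum_{j,\sigma}(g-\mathbb E_jg)+\frac1W\sum_{j,\sigma}r,$$
where
$$r=\mathbb E_jg-\frac{\xi'^2-s^2-2v(\xi'+s)}s .$$
This is affine in $\theta$. For every index, Fact 2 gives $\|r\|_4\lesssim s_j+C|V_j|$.

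For retained $j$, the event that $|\xi_{j\sigma}|\le s_j$ and $|\xi_{j,-\sigma}|\le1$ fails with probability $O(e^{-K^2/8})$. On this event, (4) and (9) give $|r|\lesssim\delta_j(s_j+|v^\circ|)+\max_{S_j}|v-v^\circ|$. Using Hölder's inequality off the event, we get
$$\|r\|_2\lesssim\kappa\,(s_j+|V_j|),\qquad\kappa=C^2c+Ce^{-K^2/32}.$$
By Cauchy–Schwarz and (7), it follows that $\frac1W\sum\|r\|_2\lesssim(\kappa+C\sqrt\tau)(1+|\theta|)$.

For the other sum, note that
$$\frac ts\,\mathbf 1[|t|\le s]=\int_0^1\big(\mathbf 1[us\le t\le s]-\mathbf 1[-s\le t\le-us]\big)\,du .$$
So, by the triangle inequality, it suffices to bound sums of the form in Property 2 with $\ell_j=4$ or $\ell_j=4v_{j\sigma}/s_j$. In both cases $M^2\lesssim C^2W(1+|\theta|^2)$. For the retained indices we have $\delta_j\le s_j$, and the first bound in Property 2 gives $O(M^2\sqrt W)$. For the lost indices, the second bound gives $O(M^2(1+\tau W))$. Altogether,
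$$\|e(\theta)\|_2\lesssim\big(\kappa+C\sqrt\tau+C\Delta^{-1/4}\big)(1+|\theta|).\tag{10}$$

*Parameters.* Put $\eta=(\Delta/(8CW))^2$. This is $1/\mathrm{poly}(KC)$, and does not depend on $\Delta$, $\tau$ or $c$. The same is true of the resulting $\gamma$. First choose $K=\mathrm{poly}(C)$ so that $Ce^{-K^2/32}$ is a small multiple of $\gamma$ or less. Then choose $\tau$, $c$ and $1/\Delta_0$ to be sufficiently small inverse polynomials. By (10), all conditions of Theorem 4 now hold.

*The update.* Let $\hat\theta$ be the mean returned by **Select**, and let $\hat V_j$ be the corresponding corrections. By convexity, $\|X(\hat\theta)\|_F^2\le\eta$. By (5), (8) and $\|\bar A^{-1}\|\le C$, we have $\|X(\theta)-X(\theta')\|_F\ge|\theta-\theta'|/C$. Hence $|\hat\theta-\theta^*|\le2C\sqrt\eta$, and
$$\sum_j|w_j-\hat V_j-w_j^*|\le W|\hat\theta-\theta^*|+C\tau\Delta\le\Delta/2 .$$
Finally, project $w_j-\hat V_j$ onto the ball of radius $c$ about $w_j^0$. This ball contains $w_j^*$, so no error increases. $\square$

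**Proof of Theorem 3.** Apply Lemma 6, and then Lemma 7 with the $c$ of Lemma 9. Condition (3) holds with $w_j=w_j^0$ and $\Delta=d$. After $O(\log d)$ applications of Lemma 9 we have $\sum_{\mathcal J}\delta_j\le C\Delta_0$.

Guess and discard the at most $4C^2\Delta_0^2$ indices with $\delta_j>1/(4C\Delta_0)$. The others have $\sum\delta_j^2\le1/4$. So their linear parts, in the coordinates $S$, form a matrix with singular values in $[1/2,3/2]$. In the coordinates $Z$, the singular values lie in $[1/(2C),2C]$.

Complete these rows by an orthonormal basis of their orthogonal complement in the coordinates $Z$, with zero constant terms. There are $\mathrm{poly}(C)$ new rows, each with $\delta_j\le C+1$. The resulting map is a $\mathrm{poly}(C)$-frame. The probability that all batches are typical and all random choices succeed is $d^{-\mathrm{poly}(1/\alpha)}$. $\square$

## 4 Selecting a correction

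We now prove Theorem 4. We first describe the relaxation, then prove the certificate of anti-concentration that it needs, and then analyze the rounding.

A **pseudo-expectation** $\tilde{\mathbb E}$ of a given degree is a linear functional on polynomials up to that degree, with $\tilde{\mathbb E}1=1$. It is nonnegative on squares, and on squares times an inequality constraint. It vanishes on multiples of an equality constraint. These conditions define a semidefinite program.

Put $n_0=\lceil\alpha n/2\rceil$ and $\gamma'=16\gamma/\alpha$.

**Algorithm Select.**

1. Among pseudo-expectations of degree $\mathrm{poly}(\Lambda/\eta)$ for the constraints
$$\theta\in\Theta,\qquad z_i^2=z_i,\qquad\sum_iz_i=n_0,\qquad z_i(\gamma'-q_i(\theta))\ge0,$$
find one minimizing $\sum_i(\tilde{\mathbb E}z_i)^2$.
2. Choose $i$ with probability $\tilde{\mathbb E}z_i/n_0$. Return the mean and covariance of $\theta$ under $f\mapsto\tilde{\mathbb E}[z_if]/\tilde{\mathbb E}z_i$.

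Write $f\preceq g$ if $g-f$ is a sum of squares, modulo the equations $z_i^2=z_i$. A nonnegative quadratic polynomial is a sum of squares. So is $f(Q)$, if $Q$ is a sum of squares and the univariate polynomial $f$ is nonnegative on $[0,\infty)$. By the first condition of the theorem,
$$\tilde{\mathbb E}[\|X\|_F^2\,f]\le2\Lambda\,\tilde{\mathbb E}f\qquad\text{whenever }f\succeq0.\tag{11}$$

### 4.1 A certificate of anti-concentration

Let $X_0,\dots,X_d$ be the columns of $X$. Put
$$y=X\bar S,\qquad Q=|y|^2,\qquad v_l=\langle X_l,y\rangle,\qquad N=\sum_{l\ge1}|X_l|^2 .$$
Then $\partial Q/\partial S_l=2v_l$ and $\partial v_l/\partial S_l=|X_l|^2$. Also $v_l^2\preceq|X_l|^2Q$, by Lagrange's identity.

**Lemma 10.** *For $r\ge1$, we have $\mathbb EQ^r\preceq(2r-1)\|X\|_F^2\,\mathbb EQ^{r-1}$. Hence $\tilde{\mathbb E}\,\mathbb EQ^r\le(4\Lambda r)^r$.*

**Proof.** Write $Q=v_0+\sum_{l\ge1}S_lv_l$. Integration by parts gives $\mathbb E[S_lf]=\mathbb E[\frac12(1-S_l^2)\partial_lf]$. Using also $v_0\preceq(Q+|X_0|^2)/2$, we get
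$$\mathbb EQ^r\preceq\tfrac12\mathbb EQ^r+\tfrac12\big(|X_0|^2+(2r-1)N\big)\mathbb EQ^{r-1}.$$
Rearrange, and apply (11). $\square$

**Lemma 11.** *Let $0<\rho<1$ and $T=\rho^{-2}$. There is a polynomial $p$ of degree $\mathrm{poly}(\Lambda/\rho)$ with $p(x)\ge\max(0,1-T^2x)$ for $x\ge0$, such that*
$$\tilde{\mathbb E}[N\,\mathbb Ep(Q)]\lesssim\Lambda\rho.$$

**Proof.** For $x\ge0$ let
$$\psi(x)=\frac{\sin^2(T\sqrt x)}{T^2x},\qquad g(x)=\int_0^1\psi(u^2x)\,du.$$
Then $\psi\ge\max(0,1-T^2x)$ and $g+2xg'=\psi$. Also $0\le g\le1$ and $\sqrt x\,g\le\pi/(2T)$.

We claim that $g'\le0$, or equivalently $g\ge\psi$. For $T\sqrt x\le\pi$ this holds because $\psi$ is decreasing there. For larger $x$ we have $g\ge1/(T\sqrt x)\ge\psi$.

Let $P$ be the Taylor polynomial of $g$ of degree $m$, so that $P+2xP'$ is that of $\psi$. Both $g$ and $\psi$ are averages of functions $\cos(t\sqrt x)$ with $|t|\le2T$. The usual remainder bounds for sine and cosine therefore show that $|P-g|$, $|P'-g'|$ and $|P+2xP'-\psi|$ are all at most
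$$\mathcal R(x)=\frac{(2T)^{2m+2}}{(2m)!}\,x^m(1+x).$$
Set $p=P+2xP'+\mathcal R\ge\psi$.

By Lemma 10 and Stirling's formula, both $\tilde{\mathbb E}\,\mathbb E[(1+Q)\mathcal R(Q)]$ and $\tilde{\mathbb E}\,\mathbb E[Q\mathcal R(Q)^2]$ are at most $\mathrm{poly}(m,T,\Lambda)\,2^{-m}$, once $m$ exceeds a large multiple of $T^2\Lambda$. Choose $m=\mathrm{poly}(\Lambda/\rho)$ so that both are at most $\rho^3$.

Let $\chi(s)=\min(1,(1-|s|)/\rho)$ and $\chi_l=\chi(S_l)$. Put $\zeta=\sum_{l\ge1}\chi'(S_l)X_l$. Then $\mathbb E(1-\chi_l)\le\rho$ and $\mathbb E|\zeta|^2=N/\rho$. Since $\chi(\pm1)=0$, we have $\sum_{l\ge1}\mathbb E\,\partial_l[\chi_lv_lP(Q)]=0$. Expanding this identity, with $P$ and $P'$ evaluated at $Q$, gives
$$N\,\mathbb E[P+2QP']=\mathbb E\Big[P\sum_{l\ge1}(1-\chi_l)|X_l|^2\Big]+2\,\mathbb E\Big[P'\Big(NQ-\sum_{l\ge1}\chi_lv_l^2\Big)\Big]-\mathbb E[P\langle y,\zeta\rangle].$$

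We bound the three terms in turn.

- Since $P\le1+\mathcal R$, the first is $\preceq\rho N+N\,\mathbb E\mathcal R$.
- Since $P'\le\mathcal R$ and $0\preceq NQ-\sum\chi_lv_l^2\preceq NQ$, the second is $\preceq2N\,\mathbb E[Q\mathcal R]$.
- We have $-P\langle y,\zeta\rangle\preceq\rho^{-2}QP^2+\rho^2|\zeta|^2$, and $xP^2\le5/T^2+2x\mathcal R^2$. So the third is $\preceq5\rho^2+2\rho^{-2}\mathbb E[Q\mathcal R^2]+\rho N$.

Apply $\tilde{\mathbb E}$ and (11). $\square$

### 4.2 Rounding

**Proof of Theorem 4.** The second and third conditions give $\frac1n\sum_{\mathcal I}|q_i(\theta^*)|\le4\gamma$. So there is a set $\mathcal I_0$ of $n_0$ inliers with $q_i(\theta^*)\le\gamma'$. Its indicator, together with $\theta^*$, satisfies the constraints. Moving towards this solution cannot decrease the objective, so
$$\sum_{i\in\mathcal I_0}\tilde{\mathbb E}z_i\ge\sum_i(\tilde{\mathbb E}z_i)^2\ge n_0^2/n .$$
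Thus Step 2 chooses an inlier with probability at least $\alpha/2$.

Let $\bar z=\frac1n\sum_{\mathcal I}z_i$. It suffices to prove
$$\tilde{\mathbb E}[\bar z\,\|X\|_F^2]\le\alpha^2\eta/8.\tag{12}$$
Indeed, Markov's inequality then bounds by $\alpha/4$ the probability of choosing an inlier with $\tilde{\mathbb E}[z_i\|X\|_F^2]>\eta\,\tilde{\mathbb E}z_i$.

Let $Q_i$ be the value of $Q$ at $x_i$. Since $-z_ie_i\preceq\gamma+e_i^2/\gamma$, the constraints give
$$\tilde{\mathbb E}\,\frac1n\sum_{\mathcal I}z_iQ_i\le\gamma'+3\gamma\le2\gamma'.$$
Next, $z_i\preceq p(Q_i)+T^2z_iQ_i$, because the difference is $(1-z_i)p(Q_i)+z_i(p(Q_i)+T^2Q_i-1)$. Multiply by $N$, sum over the inliers and divide by $n$.

The function $S\mapsto\tilde{\mathbb E}[Np(Q)]$ is a nonnegative polynomial of degree $\mathrm{poly}(\Lambda/\rho)$, with coefficients at most $d^{\mathrm{poly}(\Lambda/\rho)}$. As the batch is typical, its inlier average exceeds its expectation by at most a negligible amount. Lemma 11 therefore gives
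$$\tilde{\mathbb E}[\bar zN]\lesssim\Lambda\rho+\Lambda T^2\gamma'.\tag{13}$$

It remains to treat the column $X_0$. Put $Q'=|y-X_0|^2$, so that $|X_0|^2\preceq2Q_i+2Q_i'$. Lemma 10, with $X_0$ replaced by zero, gives $\mathbb EQ'^2\preceq3N^2$. By Cauchy–Schwarz, and up to a negligible error,
$$\Big(\tilde{\mathbb E}\,\frac1n\sum_{\mathcal I}z_iQ'_i\Big)^2\le\tilde{\mathbb E}\Big[\bar z\cdot\frac1n\sum_{\mathcal I}Q_i'^2\Big]\le3\,\tilde{\mathbb E}[\bar zN^2]\le6\Lambda\,\tilde{\mathbb E}[\bar zN].$$
Together with (13), this proves (12) if we choose first $\rho$, and then $\gamma$, to be sufficiently small inverse polynomials in $\Lambda/\eta$. $\square$

## A Proof of Property 1 in Section 2.1

We work in the coordinates $Y$. With the constant Jacobian factor, this is an isometry of $L^2(\mathbb R^d)$. Put $f=\sqrt{u_B}$. It is supported in $[-M,M]^d$, where $M=\lceil1+R\sqrt{d+1}\rceil$.

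Divide $[-M,M]$ into cells of length $h$, where $1/h$ is an integer. Choose an orthonormal basis of the step functions on these cells that includes $\phi_0=\mathbf 1_{[-1,1]}/\sqrt2$. Our system consists of the products of $d$ basis functions, one per coordinate, in which at most $t$ factors differ from $\phi_0$. It has at most $(1+2Md/h)^t$ members.

Let $P_j$ be the projection onto $\phi_0$ in coordinate $j$. These projections commute, so $f=\sum_rf_r$, where $f_r$ lies in the eigenspace of $\sum_j(I-P_j)$ with eigenvalue $r$. Let $\Pi$ average over the cells of the $d$-dimensional grid. It commutes with every $P_j$, and the projection of $f$ onto our system is $\Pi\sum_{r\le t}f_r$. We bound the two losses separately.

First, $\|\Pi f\|^2=\langle f,\Pi f\rangle$ is the probability that a uniform point of $B$ stays in $B$ when it is resampled within its grid cell. Resampling changes each $S_j$ by at most $Rh\sqrt d$. So $\|f-\Pi f\|^2\le Rhd^{3/2}$.

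Second, let $p=1/t$ and $\mathcal T=\prod_j((1-p)I+pP_j)$. Draw $Y$ uniformly from $B$. Put each index in a set $J$ independently with probability $p$. Form $Y'$ by replacing the coordinates in $J$ with independent uniform numbers in $[-1,1]$. Then
$$\langle f,\mathcal Tf\rangle=\Pr\big[\,|Y_j|\le1\text{ for all }j\in J,\ \text{ and }Y'\in B\,\big].$$
By (1) and (2), this event can fail in three ways at an index $j$.

- $j\in J$ and $|Y_j|>1$. This has probability $O(p\delta_j)$.
- $j\in J$ and $|Y_j'-\langle m_j,\bar Y'\rangle|>1$. This has probability $O(pR|m_j|)$.
- $j\notin J$ and $|S_j-\langle m_j,\bar Y'-\bar Y\rangle|>1$. Given $J$, the subtracted term has second moment $O(R^2\sum_{l\in J}m_{jl}^2)$. So this has probability $O(\sqrt p\,R|m_j|)$.

Summing over $j$, we obtain
$$\frac12\sum_{r>t}\|f_r\|^2\le\sum_r\big(1-(1-p)^r\big)\|f_r\|^2=1-\langle f,\mathcal Tf\rangle\lesssim R^3/\sqrt t .$$
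Choose $t$ to be a large multiple of $R^6/\eta^4$, and $h$ a small multiple of $\eta^2/(Rd^{3/2})$. Then $f$ is within $\eta/2$ of its projection, and hence within $\eta$ of the normalized projection. $\square$

## B Proof of Property 2 in Section 3.3

Put $h_j=g_j-\mathbb E_jg_j$. By (4), $\mathbb Eh_j^2\le\mathbb Eg_j^2\lesssim s_j\|\ell_j\|_*^2$. So the diagonal terms contribute $O(M^2)$.

Fix $j\ne l$, and condition on all coordinates except $S_j,S_l$. Since $\delta_j,\delta_l\le1/10$, the pair $(Y_j,Y_l)$ has bounded density, as does each of its members. Let $\bar\ell_j=\max_{S_j,S_l}|\ell_j|$, and define $\bar\ell_l$ likewise. Then $\|\bar\ell_j\|_2\lesssim\|\ell_j\|_*$, and
$$|h_l|\lesssim\bar\ell_l\,\big(\mathbf 1[Y_l\in L_l]+s_l\big).\tag{14}$$
Using (14) for both indices gives $|\mathbb Eh_jh_l|\lesssim s_js_l\|\ell_j\|_*\|\ell_l\|_*$. By Cauchy–Schwarz these terms sum to $O(M^2\sum s_j)$, which is the second bound.

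For the first bound, let a superscript $0$ mean that $S_l$ is set to zero. Since $\mathbb E_lh_l=0$, we have $\mathbb Eh_jh_l=\mathbb E(h_j-h_j^0)h_l$. Let $\ell_j^{(l)}$ and $\xi_j^{(l)}$ be the coefficients of $S_l$ in $\ell_j$ and $\xi_j$. Let $\mathcal E$ be the event that $Y_j$ is within $|\xi_j^{(l)}|$ of an endpoint of $L_j$. Then
$$|g_j-g_j^0|\le|\ell_j^{(l)}|\,\mathbf 1[Y_j\in L_j]+\bar\ell_j\mathbf 1_{\mathcal E},\qquad \mathbb E_j|g_j-g_j^0|\lesssim s_j|\ell_j^{(l)}|+|\xi_j^{(l)}|\,\bar\ell_j .$$
Combining these with (14) and the bounded density, we get
$$|\mathbb Eh_jh_l|\lesssim s_l\|\ell_l\|_*\big(s_j|\ell_j^{(l)}|+|\xi_j^{(l)}|\,\|\ell_j\|_*\big).$$
Since $\sum_ls_l^2\|\ell_l\|_*^2\le M^2$, Cauchy–Schwarz bounds the sum over $l$ by $O(M(s_j+\delta_j)\|\ell_j\|_*)$. Summing over $j$ completes the proof. $\square$
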